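# Zero-Sum Shifts: Exact Coalition Privacy for DARC via One Change of Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

The DARC protocol for LLM unlearning distributes $m$ copies of a confidential checkpoint, perturbed by scaled zero-sum Gaussian noise. Its main theorem gives the exact Rényi divergence seen by any coalition of fewer than $m$ executors. The original proof forms the coalition's covariance matrix, checks its spectrum, inverts it, and applies the divergence formula for multivariate Gaussians. We give a proof that needs none of these steps. For the coalition, a change of checkpoint is the same as a zero-sum shift of the independent Gaussian draws behind the noise. If the shift is constant outside the coalition, the coalition can compute its likelihood ratio. The exact divergence, its invariance under key revelation, and the transcript bound then follow from one scalar Gaussian moment and Jensen's inequality. The same change of measure handles coalitions chosen adaptively within a round, which the original theorem excludes.

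## 1 Introduction

In DARC (Anonymous, 2027), a server delegates unlearning to $m$ executors and gives each a noisy, reparameterized copy of its model. The perturbations are correlated so that their first-order effect cancels when the returned updates are combined. This correlation also helps executors who pool their copies. Theorem 1 of that paper, which it calls its primary Gaussian theorem, determines how much a coalition learns.

The answer is a sum of two terms, obtained there by inverting a covariance matrix. Yet the correlated noise is only a sample of independent Gaussians, centered and rescaled. We ask *whether the exact divergence can be read directly from that independent sample.*

It can, by means of one vector $u\in\mathbb R^m$. Its entries inside the coalition are the inverse noise scales. Its remaining entries are equal to each other and make the total zero. The two terms in the divergence are, up to a common factor, the squared lengths of these two parts.

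**Contributions.**

1. **A simpler proof at full strength.** We derive all three assertions of the DARC theorem from one identity, for arbitrary positive copy scales and any positive-definite profile. The only Gaussian facts used are the standard normal density and the scalar moment generating function (Theorem 1; Appendix B.1).
2. **Adaptive coalitions at no extra worst-case cost.** The same identity gives an exact formula when a coalition chooses each copy after inspecting earlier ones. The resulting privacy bound is that of the worst fixed coalition (Theorem 2; Appendix B.2).

## 2 Related Work

**Correlated model publication.** Scaled zero-sum perturbations and inverse-scale aggregation appear in the MPU framework of Wang et al. (2026). The exact coalition divergence is due to Anonymous (2027). The argument in Appendices B.2–B.3 of that paper is the only earlier proof we know, and Section 6 compares it with ours.

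**Privacy with canceling noise.** Correlated Gaussian noise has been analyzed under collusion in distributed estimation and learning (Imtiaz et al., 2019; Sabater et al., 2020; Allouah et al., 2024; Vithana et al., 2025). Closest in spirit are Sabater et al., who bound privacy loss by spreading the difference between neighboring inputs over the honest users. Talwar (2022) analyzes additive Gaussian secret sharing, in which the unseen shares supply the protective noise. These works treat different mechanisms from the one considered here.

**Alignment and change of measure.** Our tools are standard. Moving the noise so that two inputs give the same output is called randomness alignment (Zhang & Kifer, 2017). The density of a Gaussian shift is the finite-dimensional Cameron–Martin formula (Cameron & Martin, 1944), and its moments underlie the usual analysis of the Gaussian mechanism (Bun & Steinke, 2016; Mironov, 2017). An alignment generally gives only an upper bound. Equality holds when the observation determines the likelihood ratio, which is the classical sufficiency principle (Halmos & Savage, 1949). Our contribution is an explicit alignment for DARC whose sufficiency takes one line to check.

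**Adaptive adversaries.** Denisov et al. (2022) show that Gaussian matrix mechanisms keep their guarantees when the inputs are chosen adaptively. Theorem 2 concerns adaptive choice of the observed copies. Its proof follows the pattern of the likelihood-ratio identity in sequential analysis (Wald, 1947).

## 3 Setting and Threat Model

We use the hypotheses of the DARC theorem. Fix one round, condition on the public information and the previously observed history, and hold the forget data and all other non-server inputs fixed.

**Views and keys.** Let $m\ge2$, $\kappa>0$, and $\alpha_1,\dots,\alpha_m>0$. Let $\Sigma\succ0$ be a public $d\times d$ profile that does not depend on the checkpoint $\theta\in\mathbb R^d$. The server draws independent $g_1,\dots,g_m\sim\mathcal N(0,I_d)$, with average $\bar g$, and forms the canonical views

$$Y_k(\theta)=\theta+\alpha_kA(g_k-\bar g),\qquad A=\kappa\sqrt{\frac{m}{m-1}}\,\Sigma^{1/2}.\tag{1}$$

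This is the DARC code with its draws written as $z_k=\kappa\Sigma^{1/2}g_k$. Executor $k$ receives $T_kY_k(\theta)$, where the key $T_k$ is an orthogonal map. The vector of keys is independent of $g=(g_1,\dots,g_m)$, and its law does not depend on $\theta$.

**Closed transcripts.** For $S\subset[m]$, write $Y_S=(Y_k)_{k\in S}$ and $T_S=(T_k)_{k\in S}$. Publication closure requires the coalition's entire transcript to be a randomized post-processing of $(T_S,Y_S)$. Collect the keys and the post-processing coins into one variable $R$, independent of $g$ and with law not depending on $\theta$. The transcript then has the form

$$W(\theta)=\Psi(Y_S(\theta),R)\tag{2}$$

for a fixed measurable map $\Psi$. The observations $Y_S$ and $(T_S,Y_S)$ also have this form. The latter is equivalent to the published copies together with their keys.

**Privacy notion.** For $\lambda>1$ and $P\ll Q$, the Rényi divergence is

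$$D_\lambda(P\|Q)=\frac1{\lambda-1}\log\mathbb E_Q\big[(dP/dQ)^\lambda\big].$$

Put $d_\Sigma(\theta,\theta')=\|\Sigma^{-1/2}(\theta-\theta')\|_2$ and fix an adjacency radius $\Delta$. An observation $W$ is $(\lambda,\rho)$-RDP if $D_\lambda(W(\theta)\|W(\theta'))\le\rho$ whenever $d_\Sigma(\theta,\theta')\le\Delta$.

## 4 The Zero-Sum Shift

Fix a coalition $S$ of size $s<m$. To move each of its views from $\theta'$ to $\theta$, we shift $g_k$ by $\alpha_k^{-1}A^{-1}(\theta-\theta')$ for $k\in S$. To keep $\bar g$ unchanged, we divide the opposite of the total shift equally among the $m-s$ other draws. The coefficients are

$$u_k=\begin{cases}\alpha_k^{-1},&k\in S,\\-c,&k\notin S,\end{cases}\qquad c=\frac1{m-s}\sum_{j\in S}\alpha_j^{-1}.\tag{3}$$

Two features of $u$ drive the proof. Its entries sum to zero, so the shift reproduces the change of checkpoint. The numbers $u_k+c$ vanish outside $S$, so the resulting bound is exact.

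## 5 Privacy of Fixed and Adaptive Coalitions

### 5.1 Fixed coalitions

**Theorem 1** (Exact coalition divergence; Anonymous, 2027, Theorem 1)**.** *In the setting of Section 3, let $S$ be a fixed coalition of size $s<m$, and define*

$$\gamma(S)=\frac{m-1}{m}\sum_{k\in S}\alpha_k^{-2}+\frac{m-1}{m(m-s)}\Big(\sum_{k\in S}\alpha_k^{-1}\Big)^2.\tag{4}$$

*Then, for all $\theta,\theta'$ and $\lambda>1$,*

$$D_\lambda\big(Y_S(\theta)\,\|\,Y_S(\theta')\big)=\frac{\lambda}{2\kappa^2}\,\gamma(S)\,d_\Sigma(\theta,\theta')^2.\tag{5}$$

*The same equality holds for $(T_S,Y_S)$. Every closed transcript has divergence at most this value, and is therefore $(\lambda,\lambda\Delta^2\gamma(S)/(2\kappa^2))$-RDP.*

The proof is in Appendix B.1. It identifies the coalition factor as a squared length: $\gamma(S)=\frac{m-1}{m}\|u\|_2^2$.

### 5.2 Adaptive coalitions

Anonymous (2027, Appendix B.4) notes that selecting views after inspecting copies from the current round needs a further argument. We model such access as follows.

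An *adaptive coalition* knows $R$, including all keys. At each step it stops or requests a new view, by a fixed measurable rule applied to $R$ and the views already received. It makes at most $t<m$ requests. Its *record* $V(\theta)$ consists of $R$ and the ordered list of received pairs $(k,Y_k(\theta))$. Let $\widehat S(\theta)$ be the final set of requested indices, and put $\Gamma_t=\max_{|S|\le t}\gamma(S)$.

**Theorem 2** (Exact adaptive divergence)**.** *For $\lambda>1$, let $\theta_\lambda=\theta'+\lambda(\theta-\theta')$. Every adaptive coalition satisfies*

$$D_\lambda\big(V(\theta)\,\|\,V(\theta')\big)=\frac1{\lambda-1}\log\mathbb E\exp\left(\frac{\lambda(\lambda-1)}{2\kappa^2}\,\gamma\big(\widehat S(\theta_\lambda)\big)\,d_\Sigma(\theta,\theta')^2\right).\tag{6}$$

*In particular, the record and every post-processing of it are $(\lambda,\lambda\Delta^2\Gamma_t/(2\kappa^2))$-RDP.*

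By Theorem 1, a fixed coalition maximizing $\gamma$ attains this bound. Adaptive selection therefore leaves the worst-case guarantee unchanged.

## 6 Comparison with the Covariance Proof

The original proof is short once the matrix identities and the multivariate Gaussian divergence formula are granted. Ours removes the need for both (Table 1). It never determines the joint covariance or the density of the views.

Table 1: **Ingredients of the two proofs.** Equation numbers in the middle column refer to Anonymous (2027).

| Task | Covariance proof | Shift proof |
|---|---|---|
| Describe the views | Kronecker covariance and its principal submatrix, (15)–(17), (19) | Shift the independent draws |
| Establish nondegeneracy | Eigenvalues of the submatrix | Not needed |
| Find $\gamma(S)$ | Matrix inverse, Kronecker inverse, and a quadratic form, (18), (25)–(26) | Sum the squares of the entries of $u$ |
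| Evaluate the divergence exactly | Quoted multivariate formula, (24) | One summation identity and $\mathbb Ee^{\lambda Z}$ for a scalar Gaussian $Z$ |
| Include keys and transcripts | Product-law argument, then data processing | Same Jensen step as for the views |

The constants also become easy to compute by hand. For $\alpha=(1,\frac32,2)$ and $S=\{1,2\}$, we have $u=(1,\frac23,-\frac53)$, so $\gamma(S)=\frac23\cdot\frac{38}9=\frac{76}{27}$. This agrees with Appendix J.2 of the DARC paper.

## 7 Conclusion

The privacy cost of a DARC coalition is the cost of one shift of independent Gaussians. The coalition's noise scales fix part of the shift, and the zero-sum constraint, shared equally among the other copies, fixes the rest. This accounts for both terms of $\gamma(S)$, proves the full theorem without inverting the coalition's covariance, and extends to adaptive access within a round.

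## References

Youssef Allouah, Anastasia Koloskova, Aymane El Firdoussi, Martin Jaggi, and Rachid Guerraoui. The privacy power of correlated noise in decentralized learning. In *ICML*, 2024.

Anonymous. DARC: Denoised authorized reparameterized coding for LLM unlearning via first-order noise cancellation. Under review at *ICLR*, 2027.

Mark Bun and Thomas Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *Theory of Cryptography Conference*, 2016.

R. H. Cameron and W. T. Martin. Transformations of Wiener integrals under translations. *Annals of Mathematics*, 45:386–396, 1944.

Sergey Denisov, H. Brendan McMahan, Keith Rush, Adam Smith, and Abhradeep Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. In *NeurIPS*, 2022.

Paul R. Halmos and L. J. Savage. Application of the Radon–Nikodym theorem to the theory of sufficient statistics. *Annals of Mathematical Statistics*, 20:225–241, 1949.

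Hafiz Imtiaz, Jafar Mohammadi, and Anand D. Sarwate. Distributed differentially private computation of functions with correlated noise. *arXiv:1904.10059*, 2019.

Ilya Mironov. Rényi differential privacy. In *IEEE Computer Security Foundations Symposium*, 2017.

César Sabater, Aurélien Bellet, and Jan Ramon. An accurate, scalable and verifiable protocol for federated differentially private averaging. *arXiv:2006.07218*, 2020.

Kunal Talwar. Differential secrecy for distributed data and applications to robust differentially secure vector summation. *arXiv:2202.10618*, 2022.

Sajani Vithana, Viveck R. Cadambe, Flavio P. Calmon, and Haewon Jeong. Correlated privacy mechanisms for differentially private distributed mean estimation. In *IEEE SaTML*, 2025.

Abraham Wald. *Sequential Analysis*. Wiley, 1947.

Tiantong Wang, Xinyu Yan, Tiantong Wu, Yurong Hao, Pengjun Xie, and Wei Yang Bryan Lim. MPU: Towards secure and privacy-preserving knowledge unlearning for large language models. *arXiv:2602.23798*, 2026.

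Danfeng Zhang and Daniel Kifer. LightDP: Towards automating differential privacy proofs. In *POPL*, 2017.

## A Appendix Roadmap and Claim Scope

Appendix B.1 contains the whole proof of Theorem 1 and uses no result from the DARC paper. Appendix B.2 proves the adaptive extension. Like the original theorem, both results concern one round of the ideal Gaussian mechanism with a fixed public profile. The DARC paper's separate results on decoding error and optimizer compatibility are not treated here.

## B Privacy Proofs by Change of Measure

### B.1 Fixed coalitions

*Proof of Theorem 1.* Take $u$ and $c$ from (3), and set

$$v=A^{-1}(\theta-\theta'),\qquad Z=\sum_{k=1}^m u_k\langle v,g_k\rangle.$$

The $g_k$ are independent standard Gaussians, so $Z\sim\mathcal N(0,\mu^2)$ with

$$\mu^2=\|u\|_2^2\,\|v\|_2^2=\Big(\sum_{k\in S}\alpha_k^{-2}+(m-s)c^2\Big)\frac{m-1}{m\kappa^2}\,d_\Sigma(\theta,\theta')^2=\frac{\gamma(S)}{\kappa^2}\,d_\Sigma(\theta,\theta')^2.$$

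**Shift the draws.** Since $\sum_ku_k=0$, replacing every $g_k$ by $g_k+u_kv$ leaves $\bar g$ unchanged. By (1), it adds $\alpha_ku_kAv=\theta-\theta'$ to each view with $k\in S$, and so turns $Y_S(\theta')$ into $Y_S(\theta)$. The density ratio of the shifted draws to the original draws is

$$L=\prod_{k=1}^m\frac{e^{-\|g_k-u_kv\|_2^2/2}}{e^{-\|g_k\|_2^2/2}}=e^{Z-\mu^2/2}.$$

As $R$ is independent of $g$, every measurable $f\ge0$ satisfies

$$\mathbb E\,f(Y_S(\theta),R)=\mathbb E\big[L\,f(Y_S(\theta'),R)\big].\tag{7}$$

**The views determine $L$.** Since $\sum_ku_k=0$ and $\sum_k(g_k-\bar g)=0$,

$$Z=\sum_{k=1}^m(u_k+c)\,\langle v,\,g_k-\bar g\rangle.\tag{8}$$

The terms with $k\notin S$ vanish. For $k\in S$, the view $Y_k(\theta')$ determines $g_k-\bar g$ by (1). Hence $L$ is a function of $Y_S(\theta')$.

**Take the moment.** Let $W$ be any observation of the form (2). Taking $f=\mathbf 1_B\circ\Psi$ in (7), for measurable sets $B$, shows that the likelihood ratio of $W(\theta)$ to $W(\theta')$, evaluated at $W(\theta')$, is $\mathbb E[L\mid W(\theta')]$. By Jensen's inequality and $\mathbb Ee^{\lambda Z}=e^{\lambda^2\mu^2/2}$,

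$$D_\lambda\big(W(\theta)\|W(\theta')\big)=\frac{\log\mathbb E\big[\mathbb E[L\mid W(\theta')]^\lambda\big]}{\lambda-1}\le\frac{\log\mathbb E[L^\lambda]}{\lambda-1}=\frac{\lambda\mu^2}{2}.\tag{9}$$

This is the transcript bound. If $W$ is $Y_S$ or $(T_S,Y_S)$, then $W(\theta')$ determines $L$, so (9) is an equality. $\square$

### B.2 Adaptive coalitions

*Proof of Theorem 2.* For each fixed $S$ with $|S|\le t$, write $Z_S,\mu_S,L_S$ for the quantities in Appendix B.1.

Whether $\widehat S=S$ can be decided from $(Y_S,R)$ alone. Run the coalition's rule, and answer no if it requests an index outside $S$ or stops before exhausting $S$. When the answer is yes, this run also produces the record. Thus, for any measurable set $B$ of records, the indicator of $\{\widehat S=S,\ V\in B\}$ is a function of $(Y_S,R)$ that does not depend on the checkpoint. Applying (7) to it and summing over $S$ gives

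$$\Pr[V(\theta)\in B]=\mathbb E\big[L_{\widehat S(\theta')}\,\mathbf 1\{V(\theta')\in B\}\big].$$

By (8), $L_{\widehat S(\theta')}$ is a function of $V(\theta')$. It is therefore the likelihood ratio of the records.

Next, factor

$$L_S^\lambda=e^{\lambda(\lambda-1)\mu_S^2/2}\cdot e^{\lambda Z_S-\lambda^2\mu_S^2/2}.$$

Replacing $\theta$ by $\theta_\lambda$ replaces $v$ by $\lambda v$, so the second factor is the density ratio in (7) for the pair $(\theta_\lambda,\theta')$. Applying (7) for that pair to the indicator of $\{\widehat S=S\}$ yields

$$\mathbb E\big[L_{\widehat S(\theta')}^\lambda\big]=\sum_{|S|\le t}\mathbb E\big[L_S^\lambda\,\mathbf 1\{\widehat S(\theta')=S\}\big]=\sum_{|S|\le t}e^{\lambda(\lambda-1)\mu_S^2/2}\,\Pr[\widehat S(\theta_\lambda)=S].$$

Substituting $\mu_S^2=\gamma(S)d_\Sigma(\theta,\theta')^2/\kappa^2$ proves (6). The RDP bound follows from $\gamma(\widehat S(\theta_\lambda))\le\Gamma_t$, and it passes to post-processings by Jensen's inequality as in (9). $\square$
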